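# How high must the order be? On p-harmonic descent directions and their limits on a fixed mesh

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how large $p$ has to be before a finite element $p$-harmonic descent direction is close to its limit for $p\to\infty$. For every fixed source term the distance is $O(\log p/p)$, and the logarithm cannot be removed. However, this rate can set in extremely late. On the regular triangulation of the unit square with $n$ grid points, and for source terms of polynomial bit length, the order needed to guarantee the accuracy $n^{-2}$ is $2^{2^{\Theta(n)}}$. Even an error independent of the mesh can occur at an order beyond $2^{2^{cn^{1/6}}}$. These lower bounds already hold for scalar problems. They are caused by the Euclidean inner norm, since a singly exponential order suffices for the componentwise norm.

## 1 Introduction

A descent method in shape optimization replaces a domain $\Omega$ by $(\mathrm{id}+tv)(\Omega)$, where the field $v$ makes the shape derivative $J'(\Omega)v$ negative. To keep the domains Lipschitz, one would like to use a steepest descent direction

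$$\operatorname*{arg\,max}_{\|\nabla v\|_{L^\infty}\le1}\ \ell(v),\qquad \ell(v):=-J'(\Omega)v=\int_\Omega f\cdot v\,\mathrm dx+\int_\Gamma h\cdot v\,\mathrm d\Gamma. \tag{1}$$

The $p$-harmonic approach [3, 8] relaxes this problem to

$$v_p=\operatorname*{arg\,min}_v\ \frac1p\int_\Omega|\nabla v|^p\,\mathrm dx-\ell(v),\qquad 2\le p<\infty, \tag{2}$$

where $|\cdot|$ is the Euclidean or Frobenius norm.

Wyschka and Siebenborn [16] extended Loisel's interior-point method [7] to the finite element version of (2) and computed directions up to $p=25$. They found these still to be poor approximations of the limit, and pointed to the dependence on the magnitude of the source term. Their direct solvers for $p=\infty$ did not return the expected limit either. This suggests a question: *on a given mesh, and with the magnitude normalized away, which order is high enough?*

For the amount of descent the answer is elementary. On $m$ congruent elements, the normalized direction attains at least the fraction $m^{-1/p}$ of the maximum in (1). But (1) has many solutions, which deform the mesh differently. Our question concerns the field itself.

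For the $\ell^p$-norm of finitely many scalar affine functions, the passage $p\to\infty$ is Pólya's algorithm. It converges to the lexicographic minimizer [4] at the rate $O(1/p)$ [5, 10]. These results do not cover (2), where each element contributes the length of a vector. For such energies on graphs, convergence without a rate is proved in [1, 12]. Pryer [9] obtains convergent subsequences on a fixed mesh. The rates of Bungert [2] concern the continuous Dirichlet problem without a source.

We determine both the worst asymptotic rate and the worst-case size of the required order. Section 2 contains the upper bounds. In section 3 we construct planar networks that converge slowly, and in section 4 we realize them on the regular mesh by the choice of the source alone. Section 5 concludes.

## 2 Convergence on a fixed mesh

Divide $\Omega=(0,1)^2$ into $N\times N$ squares and cut each along its diagonal from lower left to upper right. There are $n=(N+1)^2$ nodes and $m=2N^2$ elements. We pose (1) and (2) for continuous piecewise linear functions with values in $\mathbb R^d$, $d\ge1$, that vanish on $\partial\Omega\setminus\Gamma$. This set is assumed to be a union of edges containing the lower side, as in the examples of [16].

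We write $\ell(v)=\sum_k\ell_k\cdot v(x_k)$, summing over the free nodes. We call $(\ell_k)\neq0$ the *load* and put $\Lambda=\sum_k|\ell_k|$. Every load comes from a piecewise linear $f$ with $h=0$, because the mass matrix is invertible. The normalized direction

$$\hat v_p=v_p/\|\nabla v_p\|_{L^\infty}$$

is unchanged when $\ell$ is multiplied by a positive number. Hence rational loads may be taken to be integer.

We first work in a more general setting. Let $\mathcal Z$ be a finite-dimensional affine space with direction space $\mathcal Z_0$. Let $\xi_1,\dots,\xi_m$ be affine maps from $\mathcal Z$ to Euclidean spaces, with linear parts $B_i$, such that $\|\varphi\|=\max_i|B_i\varphi|$ is a norm on $\mathcal Z_0$. The minimizer $z_p$ of $\sum_i|\xi_i(z)|^p$ is unique and depends continuously on $p$.

For an index set $I$ let $W_I=\{\psi\in\mathcal Z_0:B_i\psi=0\text{ for }i\in I\}$. By finite dimensionality there is $H\ge1$ such that for all $I$ and all $e\in\mathcal Z_0$,

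$$\text{some }\varphi\in e+W_I\text{ satisfies }\|\varphi\|\le H\max_{i\in I}|B_ie|. \tag{3}$$

Adapting a term from [12], we call $z$ *$\delta$-tight* if

$$\max_{i\notin I}|\xi_i(z)|\le(1+\delta)\max_{i\notin I}|\xi_i(w)| \tag{4}$$

for all proper subsets $I$ and all $w\in z+W_I$. For a given $w\ne z$, it suffices to check (4) with $I=\{i:\xi_i(w)=\xi_i(z)\}$. Comparing energies and using $m^{1/p}\le1+m/p$, we see that $z_p$ is $(m/p)$-tight.

The first lemma quantifies the "steepest part first" argument of [4, 12]. Exponents of the same kind occur in error bounds for convex quadratic systems [15].

**Lemma 2.1.** *There is exactly one $0$-tight point $z_\infty$. With $L=\max_i|\xi_i(z_\infty)|$, we have for $p\ge m$*

$$\|z_p-z_\infty\|\le36\,mHL\,p^{-2^{-m}}.$$

*Proof.* Sort the lengths $|\xi_i(z)|$ in decreasing order. By compactness, some $z^*$ minimizes this vector lexicographically, and such a point is $0$-tight. Define $L$ using $z^*$. Let $z$ be $\delta$-tight with $0\le\delta\le1$, and put $e=z-z^*$. Then (4) with $I=\emptyset$ gives $\|e\|\le3L$, so we may assume $L=1$.

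We claim that if $I$ is a proper subset, $\eta\ge\delta$, and $|B_ie|\le\eta$ on $I$, then

$$|B_ie|\le6\sqrt{mH\eta}\quad\text{for some }i\notin I. \tag{5}$$

This is clear if $H\eta>1$, so let $H\eta\le1$. Take $\varphi$ from (3), and put $\psi=e-\varphi\in W_I$ and $L_I=\max_{i\notin I}|\xi_i(z^*)|$. Comparing $z$ with $z^*+\varphi$ in (4), we get for $i\notin I$

$$|\xi_i(z^*+\psi)|\le(1+\delta)(L_I+H\eta)+H\eta\le L_I+4H\eta. \tag{6}$$

The point $z^*$ minimizes $\max_{i\notin I}|\xi_i|^2$ on $z^*+W_I$. Hence there are weights $\mu_i\ge0$ with sum one, supported on the $i\notin I$ with $|\xi_i(z^*)|=L_I$, such that $\sum\mu_i\,\xi_i(z^*)\cdot B_i\psi=0$. Therefore

$$\sum\mu_i|B_i\psi|^2=\sum\mu_i|\xi_i(z^*+\psi)|^2-L_I^2\le24H\eta.$$

An index with $\mu_i\ge1/m$ satisfies $|B_ie|\le\sqrt{24mH\eta}+H\eta$, which proves (5).

Put $A=36mH$. Starting from $I=\emptyset$, apply (5) $m$ times with the nondecreasing bounds $\eta_j=A(\delta/A)^{2^{-j}}$. This gives $\|e\|\le A(\delta/A)^{2^{-m}}$. The case $\delta=0$ proves uniqueness, and $\delta=m/p$ proves the estimate. ∎

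If the constant may depend arbitrarily on the data, the rate is much better. The proof is related to the stability theory of nonlinear programs under second-order conditions [11].

**Lemma 2.2.** *We have $\|z_p-z_\infty\|=O(\log p/p)$ as $p\to\infty$.*

*Proof.* Put $e_p=z_p-z_\infty$, $\varepsilon=\|e_p\|$ and $\xi_i^*=\xi_i(z_\infty)$. Then $\varepsilon\to0$. If the claim fails, there is a sequence $p\to\infty$ along which $\log p/p=o(\varepsilon)$ and $e_p/\varepsilon\to e\ne0$.

Let $I=\{i:B_ie=0\}$, and let $J\ne\emptyset$ be its complement. By (3) we can write $e_p=\varphi+\psi$ with $\psi\in W_I$ and $\|\varphi\|=o(\varepsilon)$. The number $L_I=\max_J|\xi_i^*|$ is positive. Otherwise, comparing $z_p$ with $z_\infty+\varphi$ in (4) would give $B_ie_p=o(\varepsilon)$ on $J$.

For $i\in J$ let $\mu_i$ be proportional to $|\xi_i(z_p)|^{p-2}$, with $\sum_J\mu_i=1$. The Euler–Lagrange equation gives

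$$\sum_{J}\mu_i\,\xi_i(z_p)\cdot B_i\chi=0\quad\text{for all }\chi\in W_I. \tag{7}$$

Along a subsequence, the nonempty set $J'=\{i\in J:\mu_i\ge p^{-2}\}$ is constant. For $i\in J'$ we have $|\xi_i(z_p)|=\max_J|\xi_j(z_p)|+O(\log p/p)$, and in particular $|\xi_i^*|=L_I$. Put $g_i=\xi_i^*\cdot B_i\psi$. Since $|\xi_i(z_p)|^2=L_I^2+2g_i+o(\varepsilon)$ on $J'$, the numbers $g_i$, $i\in J'$, agree with each other up to $o(\varepsilon)$.

Consider the fixed linear system

$$\sum_{J'}\nu_i=1,\qquad \sum_{J'}\nu_i\,\xi_i^*\cdot B_i\chi=0\quad\text{for all }\chi\in W_I.$$

By (7), the $\mu_i$ solve it up to $O(\varepsilon)$. It is therefore solvable, and it has a solution $\nu_i=\mu_i+O(\varepsilon)$. From $\sum_{J'}\nu_ig_i=0$ we get $g_i=o(\varepsilon)$ on $J'$, and then

$$\sum_J\mu_ig_i=\sum_{J'}(\mu_i-\nu_i)g_i+O(\varepsilon p^{-2})=o(\varepsilon^2).$$

Now (7) with $\chi=\psi$ yields the contradiction

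$$0=\sum_J\mu_ig_i+\sum_J\mu_i\,B_ie_p\cdot B_i\psi\ge\varepsilon^2\Big(\min_J|B_ie|^2+o(1)\Big)>0.\qquad∎$$

**Theorem 2.3.** *For every load, $v_p$ and $\hat v_p$ converge to the same solution $v_\infty$ of the discrete problem (1), and*

$$\|\nabla(\hat v_p-v_\infty)\|_{L^\infty}=O(\log p/p).$$

*For integer loads and $p\ge m$ we also have*

$$\|\nabla(\hat v_p-v_\infty)\|_{L^\infty}\le576\,mn\Lambda\,p^{-2^{-m}}. \tag{8}$$

*Proof.* Take $\mathcal Z=\{z:\ell(z)=1\}$, and let $\xi_i(z)$ be the gradient on the $i$-th element. By homogeneity, $v_p=t_pz_p$ with $t_p^{p-1}\int|\nabla z_p|^p=1$. Thus $t_p\to1/L$, and both families converge to $v_\infty=z_\infty/L$. This solves (1) by (4) with $I=\emptyset$. Moreover,

$$\|\nabla(\hat v_p-v_\infty)\|_{L^\infty}\le2\|z_p-z_\infty\|/L.$$

It remains to show that (3) holds with $H=8n\Lambda$ for integer loads. Let $\ell(e)=0$, and let $|\nabla e|\le\eta$ on the elements of $I$. Group the nodes into clusters connected by these elements, with all Dirichlet nodes in one cluster. On each other cluster, subtract from $e$ its value at one node. The result $\varphi$ satisfies $|\varphi|\le\sqrt2\,n\eta/N$.

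If all these other clusters have total load zero, then $\ell(\varphi)=0$. Otherwise one of them has total load of modulus at least one, and we restore $\ell(\varphi)=0$ by adding on it a constant of modulus at most $\sqrt2\,\Lambda n\eta/N$. In both cases $|\varphi|\le2\sqrt2\,\Lambda n\eta/N$, so $|\nabla\varphi|\le8n\Lambda\eta$. ∎

*Remark.* Lemma 2.2 also gives a rate for the vector-valued graph $p$-Laplacian in [1, Theorem 4.3].

*Remark.* If all $\xi_i$ are scalar, then (6) and the relation $\sum\mu_i\,\xi_i(z^*)B_i\psi=0$ give $|B_i\psi|\le4mH\eta$ whenever $\mu_i\ge1/m$. The bound in Lemma 2.1 then becomes $(5mH)^mLm/p$. This applies to the energy $\int\sum_{j,r}|\partial_jv_r|^p$, which corresponds to the maximum norm as inner norm, the second choice tested in [16]. Forming clusters in each component gives $H=O(n\Lambda)$ for fixed $d$. For that energy, an order $2^{\mathrm{poly}(n,\log\Lambda)}/\varepsilon$ therefore suffices for the accuracy $\varepsilon$.

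## 3 Planar networks

Sheffield and Smart [12, Section 2.2] observed that a vector-valued tight extension can amplify a perturbation of size $\varepsilon^2$ to size $\varepsilon$. They chained such amplifiers on an infinite graph, with the small scales written into the boundary data. Our data must have short bit length, so the minimization has to produce these scales itself. Arithmetic by convex constraints is known from [14], and repeated squaring followed by amplification from [6].

We will build two problems that differ only in the sign of a tiny number. The limit detects this sign. The next lemma, stated in the setting of section 2, shows that a moderate order cannot.

**Lemma 3.1.** *Let $z_p(b)$ minimize $\sum_i|\xi_i(z)+b_i|^p$. Then*

$$\|z_p(b)-z_p(b')\|\le(3H\sqrt{mp})^m\max_i|b_i-b_i'|.$$

*Proof.* Replace $|y|^p$ by $(\epsilon^2+|y|^2)^{p/2}$ and let $\epsilon\to0$ at the end. The minimizer is then smooth in $b$. Its derivative $e$ in a direction $c$ with $\max|c_i|\le1$ minimizes

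$$\sum_i(B_ie+c_i)^\top A_i(B_ie+c_i),$$

where the Hessian $A_i$ has its eigenvalues in $[w_i,pw_i]$ for some $w_i>0$. Order the indices so that $w_1\ge\dots\ge w_m$, and put $M_j=\max(1,|B_1e|,\dots,|B_je|)$. Comparing $e$ with the vector given by (3) for $I=\{1,\dots,j\}$ shows

$$w_{j+1}|B_{j+1}e+c_{j+1}|^2\le mp\,w_{j+1}(HM_j+1)^2.$$

Thus $M_{j+1}\le3H\sqrt{mp}\,M_j$, and $M_0=1$. ∎

Fix an integer $T$ and put $\gamma=1/(1000T)$. For integer multiples $t$ of $\gamma/100$ in $[\gamma,1/500]$, consider the rational numbers

$$a=a(t)=\frac{1-2t-t^2}{1+t^2},\qquad \bar a=\frac{1+2t-t^2}{1+t^2}.$$

On this interval,

$$a^2+\bar a^2=2,\qquad 0.995\le a\le1-2\gamma,\qquad 0\le\bar a-a\le0.008,\qquad -3\le a'(t)\le-2.$$

A *link* on real variables $R,P,Q$, where $P=Q$ is allowed, is an affine map

$$[R;P,Q]^{\tau}_a=\big(a+\tau(R-P),\ a+\tau(R-Q)\big),\qquad\tau=\pm1.$$

A *network* is a family of links for which the incidence multigraph of links and variables is connected and planar. It has *size* $T$ if it has at most $T$ links and at most $T$ variables. Only differences matter, so we fix one variable at zero. The links then serve as the maps $\xi_i$ and define $z_p$ and $z_\infty$. The cluster argument gives $H\le4T$, also when further variables are fixed.

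We assemble networks from *gates*. Each gate reads existing variables and adds a new variable $Z$, together with the following links.

| Gate | Links | Condition on the inputs | Value of $Z$ |
|---|---|---|---|
| $\mathrm{Const}(X)$ | $[Z;X,X]^-,\ [Z;X,X]^+_{a-2\lambda}$ | | $X+\lambda$ |
| $\mathrm{Mid}(X,Y)$ | $[Z;X,X]^-,\ [Z;Y,Y]^+$ | | $(X+Y)/2$ |
| $\mathrm{Sq}(X,Y,W)$ | $[Z;X,Y]^-,\ [Z;W,W]^+$ | $W=(X+Y)/2$ | $W+(X-Y)^2/(16a)$ |
| $\mathrm{Ex}(X,Y,W)$ | $[X;Z,Y]^+,\ [W;Z,Y]^-$ | | $X-Y+W$ |
| $\mathrm{Re}(X,Y,W)$ | $[Y;Z,X]^+,\ [Y;Z,W]^-$ | $W=X$ | $2Y-X$ |

The $i$-th gate of a network uses $a=a(i\gamma)$. In Const we take $a-2\lambda=a(i\gamma+\gamma/100)$, so that $\gamma/100\le\lambda\le3\gamma/200$.

The last gate is the switch $\mathrm{Sw}(X,Y,W)$. It adds variables $Z,R,R'$ and two pairs of links,

$$[R;Z,X]^-,\ [R;Z,Y]^+\qquad\text{and}\qquad[R';Z,W]^-,\ [R';Z,W]^+.$$

With $M=(X+Y)/2$ and $\theta=(X-Y)/2$, its condition is $|\theta|>(M-W)^2$. The value of $Z$ is $M$ if $\theta>0$ and $W$ if $\theta<0$. The other values are defined by

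$$a(R-Z)+(a+\theta)(R-M)=0,\qquad R'=(Z+W)/2,$$

and lie between $M$ and $W$.

The *spread* of a point $z$ is the largest difference between two variables that share a link. Consecutive gates have parameters $a$ at least $2\gamma$ apart. Hence, at spread at most $\gamma/2$,

$$|\xi'|\le(1-\gamma/2)|\xi|\quad\text{whenever the link }\xi'\text{ belongs to a later gate than }\xi. \tag{9}$$

**Lemma 3.2.** *Let a network be built by gates from one initial variable, and let $z^*$ consist of the stated values. If the conditions of all gates hold and $z^*$ has spread at most $\gamma/4$, then $z_\infty=z^*$.*

*Proof.* We first show that each gate is $0$-tight when its inputs are fixed. For the gates in the table, substitution shows that the two links have equal length. Their lengths are convex in $Z$ and have derivatives of opposite signs. Any change of $Z$ thus lengthens one of them.

The first pair of the switch is $A\mp y$, with $A=(a,a+\theta)$ and $y=(R-Z,R-M)$. The second is $A'\mp y'$, with $A'=(a,a)$ and $y'=(R'-Z,R'-W)$. At $z^*$ we have $A\cdot y=A'\cdot y'=0$ and $|y|,|y'|\le|M-W|$. The difference $|A|^2-|A'|^2=\theta(2a+\theta)$ has the sign of $\theta$ and modulus greater than $(M-W)^2$.

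If $\theta>0$, the first pair is therefore the longer one, and $y=0$. Changing $(Z,R)$ makes $y\ne0$ and lengthens one of its links. Changing only $R'$ lengthens one of the other two links, as for the gates in the table. The case $\theta<0$ is the same with the pairs exchanged.

Now let $w\ne z^*$, and consider the first gate in which a new variable is changed. Its inputs and all earlier links are unchanged. By (9), its links are longer at $z^*$ than all later ones. So the tightness of this gate gives (4) with $\delta=0$. ∎

To keep the graph planar, we compute with a *list* of variables, drawn as parallel wires. We may duplicate an entry by branching its wire, delete an entry, or replace consecutive entries by the output of a gate. Each gate can be drawn in a disc with its inputs, in the stated order, and its output on the boundary. These moves therefore preserve planarity. The outer inputs of a gate can be kept by duplicating them first.

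We store numbers in *registers*, that is, in lists $(0,x_1,0,x_2,\dots,0)$, where each $0$ is a variable of value zero. The following programs keep the first and the last variable of the list.

- **Negate or double.** Apply Ex or Re to $(0,x,0)$.
- **Copy.** Use Re, Mid and Ex: $(0,x,0)\to(0,2x,0)\to(0,x,2x,x,0)\to(0,x,0,x,0)$.
- **Add.** Use Ex: $(0,x,0,y,0)\to(0,x+y,0)$.
- **Swap.** Use Ex four times: $(0,x,0,y,0)\to(0,x,x+y,y,0)\to(0,y,x+y,x,0)\to(0,y,0,x,0)$.
- **Square.** Copy, negate and delete to reach $(0,x,-x,0)$. Then Sq gives $(0,x^2/(4a),0)$.
- **Switch.** Delete the zeros between three adjacent registers and apply Sw.

For large $k$, put $r=\lceil2\log_2k\rceil$ and $s=k+r$. We define two networks $\mathcal N_k^\pm$ in three parts. They have size $T=C_0k$, where $C_0$ is an absolute integer.

*Part I.* Starting from one variable $Y_0=0$, create a register $\lambda$ by Const and square it $k$ times. Call the resulting variable $X_0$.

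*Part II.* For $0\le j<r$ put

$$Y_{j+1}=\mathrm{Mid}(X_j,Y_j),\qquad X_{j+1}=\mathrm{Sq}(X_j,Y_j,Y_{j+1}).$$

This is planar. In a face containing $X_j$ and $Y_j$, join them once through Mid and once through the first link of Sq, and place $X_{j+1}$ between these two paths. Then $X_{j+1}$ and $Y_{j+1}$ again share a face. Each squaring so far turns a difference $x$ into at least $x^2/16$, so

$$X_r-Y_r\ge(\lambda/16)^{2^s}.$$

*Part III.* Let $(G,U)$ be $(Y_r,X_r)$ in $\mathcal N_k^+$ and $(X_r,Y_r)$ in $\mathcal N_k^-$. This is the only difference between the two networks. From now on, measure all values relative to $G$. Put $O_0=G$, $\lambda_0=\mathrm{Const}(G)$ and $\sigma_{s+1}=U$. For $j=0,\dots,s$ run the program

$$(O_j,\lambda_j,G)\to(O_j,\lambda_j,O_{j+1},\lambda_{j+1},G),\qquad\lambda_{j+1}=8\lambda_j^2/a.$$

It consists of a copy, a square and five doublings, and the $O_j$ have value zero. Then, for $j=s,\dots,0$, run

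$$(O_j,\lambda_j,O_{j+1},\sigma_{j+1},G)\to(O_j,\sigma_j,G),\qquad\sigma_j=\mathrm{Sw}(\lambda_j+\sigma_{j+1},\lambda_j-\sigma_{j+1},-\lambda_j).$$

Joined along their three common entries, the two programs with index $j$ form a plane module of bounded size. The modules form a strip in which neighbours are connected by five wires $(G,\lambda_j,O_j,\sigma_j,G)$. At the end $j=0$, the wires $G,O_0,G$ are joined. At the other end, $G$ and $U$ are accessible from outside. The strip can thus be inserted into a face containing $X_r$ and $Y_r$.

The condition of the $j$-th switch is $|\sigma_{j+1}|>4\lambda_j^2$. It holds for $j=s$, because $9\lambda_s\le(9\lambda_0)^{2^s}$ and $81\lambda_0^2<\lambda/16$. By downward induction it holds for all $j$, and $\sigma_j=\pm\lambda_j$ in $\mathcal N_k^\pm$. All registers have modulus at most $0.03\gamma$, and all list entries at most $0.06\gamma$. The values in Part II lie between $Y_0$ and $X_0$. The spread is therefore at most $\gamma/4$, and by Lemma 3.2 these values form $z_\infty$.

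**Lemma 3.3.** *Let $k$ be large. For one of the networks $\mathcal N_k^\pm$ there is $p\ge2^{2^k}$ such that $z_p-z_\infty$ has spread exactly $\gamma/200$.*

*Proof.* This spread is continuous in $p$ and tends to zero. It thus suffices to refute the assumption that it is at most $\gamma/200$ in both networks for $p=2^{2^k}$. Under this assumption, (9) holds at $z_p$.

Consider a gate with two links $\xi,\xi'$. By (9), the Euler–Lagrange equation for its output $Z$ reads

$$\kappa|\xi|^{p-2}=(1+\epsilon)\kappa'|\xi'|^{p-2},\qquad|\epsilon|\le\epsilon_0:=4T(1-\gamma/2)^{p-2}. \tag{10}$$

Here $\kappa=|\xi\cdot\partial_Z\xi|$ and $\kappa'=|\xi'\cdot\partial_Z\xi'|$ lie in $[1/2,2]$. For large $k$ we have $\epsilon_0\le p^{-k^2}$.

*Part I.* By (10), the function $F=|\xi|^2-|\xi'|^2$ is $O(1/p)$ at $z_p$. It vanishes at $z_\infty$. On the segment between these points its gradient is bounded and $|\partial_ZF|\ge2$. So the deviation of $Z$ from its limit is at most $C/p$ plus $C$ times the largest deviation of an input. Part I has $O(k)$ gates, and the limit of $X_0-Y_0$ is at most $\lambda^{2^k}\le1/p$. With $\Delta_j=|X_j-Y_j|$ evaluated at $z_p$, we obtain

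$$\Delta_0\le2^{O(k)}/p\le\tfrac12p^{-1/2}.$$

*Part II.* Both gates used here have the form $[Z;X,Y]^-,[Z;W,W]^+$. Put $\alpha=a-Z+(X+Y)/2$, $\beta=a+Z-W$ and $\theta=(X-Y)/2$. Then (10) becomes

$$\alpha(\alpha^2+\theta^2)^{(p-2)/2}=(1+\epsilon)\beta^{p-1}.$$

Hence $\alpha\le(1+\epsilon)^{1/(p-1)}\beta\le\alpha+\theta^2$, which gives

$$|2Z-W-(X+Y)/2|=|\beta-\alpha|\le\theta^2+\epsilon_0.$$

No error of size $1/p$ occurs here. Applying the bound to Mid and then to Sq yields $\Delta_{j+1}\le\Delta_j^2+\epsilon_0$. By induction, $\Delta_j\le\frac12p^{-2^{j-1}}+2\epsilon_0$. Since $2^r\ge k^2$, both networks satisfy

$$|U-G|=\Delta_r\le p^{-k^2/2}.$$

*Part III.* Given $G=0$ and $U$, the new variables of this part minimize the energy of its links. These links are the same in both networks, and $U$ enters as a perturbation $b$ as in Lemma 3.1. The variables $Z$ and $W$ of the final switch share a link. At order $p$, the values of $Z-W$ in the two networks therefore differ by at most

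$$4\big(12T\sqrt{Tp}\big)^Tp^{-k^2/2}<\gamma/100,$$

because $T=C_0k$. Their limits are $2\lambda_0\ge\gamma/50$ and $0$. They cannot both be within $\gamma/200$ of their limits, which is the required contradiction. ∎

## 4 Slow convergence on the unit square

We now rescale the mesh to have nodes $\mathbb Z^2\cap[0,N]^2$. A *site* is an interior node with two odd coordinates. Two sites are *adjacent* if their distance is two. Each site is the right-angle vertex of two elements. One contains the nodes to its west and north, and the other the nodes to its south and east.

A *drawing* of a network assigns one site to each link and a connected set of sites to each variable, all disjoint, subject to two rules.

- The site of $[R;P,Q]$ is adjacent to $R$ in the south, and to $P$ and $Q$ in the west and north, in either order.
- There are no other adjacencies between sites of different objects.

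**Lemma 4.1.**

1. *A network of size $T$ can be drawn in a square of side $O(T)$, with two prescribed variables that share a link accessible from outside.*
2. *The networks $\mathcal N_k^\pm$ can be drawn in a square of side $O(\sqrt k)$.*

*Proof.* For (1), the two variables share a face. Take it as the outer face and attach a pendant edge to each of them there. Replace every variable by a path carrying its edges in their cyclic order. This gives a plane graph of degree at most three with $O(T)$ vertices.

By [13], a connected plane graph with $\nu$ vertices of degree at most four can be drawn, with the same embedding, by noncrossing grid paths in a grid of side $O(\nu)$. Magnify such a drawing by a constant factor. In a bounded box around each link, reroute the three edges to arrive from the south, west and north, with $R$ in the south. Their cyclic order decides the positions of $P$ and $Q$.

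For (2), Parts I and III are strips of $O(k)$ modules of bounded size, with at most five wires between neighbours. Each can be folded row by row into a square of side $O(\sqrt k)$, with its two terminal variables accessible. Draw Part II by the method of (1), with one edge in place of each of the other parts. This drawing has side $O(\log k)$. Inserting $O(\sqrt k)$ rows and columns next to the two edges creates empty squares, into which we put the folded strips. ∎

Given a drawing, let $V_X$ consist of

- the sites of $X$ and their four neighbouring nodes;
- the site and the eastern neighbouring node of each link $[X;P,Q]$.

These sets are disjoint. We assume that one variable $G$ is continued to the lower side, and that no other $V_X$ meets the boundary. We normalize $z_G=0$.

We call $z$ *extendable* if its spread is at most $\gamma$ and there is a nodal function $\zeta$ that equals $z_X$ on each $V_X$, vanishes on the boundary, and changes by at most $1/10$ along horizontal and vertical edges.

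Define a nodal function $\omega$ as follows. It equals $1$ at the sites of variables. It equals $\tau a$ at the site of a link $[R;P,Q]^\tau_a$ and $\tau(a-\bar a)$ at the node to its east. It vanishes elsewhere. We call both elements at the site of a variable *loaded*, and also the south-east element at the site of a link. On each loaded element $|\nabla\omega|=\sqrt2$. We use the scalar load

$$\ell(\varphi)=\sum_{\text{loaded elements}}\nabla\omega\cdot\nabla\varphi, \tag{11}$$

multiplied by a common denominator. For $d>1$ we put it into the first component, and the other components of $v_p$ then vanish.

**Lemma 4.2.** *Let $N$ exceed an absolute constant, and let $\gamma\ge N^{-3}$ and $p\ge2^N$. If $z_p$ is extendable, then the direction for the load (11) satisfies*

$$\big|\sqrt2N\,\hat v_p(x/N)-\omega(x)-(z_p)_X\big|\le1/p\qquad\text{for all }X\text{ and }x\in V_X.$$

*Proof.* Let $\zeta$ extend $z_p$. The gradient of $\omega+\zeta$ is of three kinds.

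- On a loaded element it equals $\nabla\omega$, since all vertices lie in one $V_X$.
- On the north-west element of the $i$-th link it equals $\xi_i(z_p)$, up to the signs and order of the components. Its length lies in $[1.4,\sqrt2(1-\gamma)]$.
- On every remaining element, $\omega$ changes by at most $1.008$ along one leg and at most $0.008$ along the other. So the length is at most $1.16$.

A positive multiple $w$ of $v_p(\cdot/N)$ minimizes

$$\sum_{\text{all}}|\nabla w|^p-p\,2^{(p-2)/2}\sum_{\text{loaded}}\nabla\omega\cdot\nabla w.$$

Convexity of $t\mapsto t^{p/2}$ gives

$$|y|^p\ge|x|^p+p|x|^{p-2}x\cdot(y-x)+\tfrac p2|x|^{p-2}|y-x|^2. \tag{12}$$

Comparing $w$ with $\omega+\zeta$ and using (12), we find

$$\tfrac p2\,2^{(p-2)/2}\sum_{\text{loaded}}|\nabla(w-\omega)|^2+\sum_{\text{not loaded}}|\nabla w|^p\le m\,2^{p/2}(1-\gamma)^p. \tag{13}$$

Call a quantity *negligible* if its modulus is at most $p^{CN^2}e^{-\gamma p/2}$ for an absolute constant $C$. Under our assumptions this is less than $1/p$. By (13), $\nabla(w-\omega)$ is negligible on loaded elements, and $|\nabla w|\le\sqrt2$ on all others. So $\|\nabla w\|_{L^\infty}-\sqrt2$ is negligible.

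Each $V_X$ is connected through loaded elements. Hence $w-\omega$ equals a constant $\tilde z_X$ on $V_X$ up to a negligible error, with $\tilde z_G=0$. On the north-west element of the $i$-th link we can write $|\nabla w|=|\xi_i(\tilde z)+b_i|$ with $b_i$ negligible. Let $z'=z_p(b)$. The drawing has at most $N^2$ links and variables, so $z'-z_p$ is negligible by Lemma 3.1.

Define a second competitor $w'$ as $w+z'_X-\tilde z_X$ on each $V_X$, and as $\zeta$ at all other nodes. It has the same gradient as $w$ on loaded elements, and it differs negligibly from $\omega+\zeta$. Minimality of $w$ gives

$$\sum_i|\xi_i(\tilde z)+b_i|^p\le\sum_i|\xi_i(z')+b_i|^p+m\,1.2^p.$$

Apply (12) with $x=\xi_i(z')+b_i$, which has length at least $1.3$. The linear terms sum to zero because $z'$ is a minimizer. Thus

$$\tfrac p2\,1.3^{p-2}\|\tilde z-z'\|^2\le m\,1.2^p.$$

So $\tilde z-z_p$ is negligible. The claim follows from $N\hat v_p(\cdot/N)=w/\|\nabla w\|_{L^\infty}$. ∎

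If $z_p$ is extendable for all large $p$, the lemma also gives $\sqrt2N\,v_\infty(\cdot/N)=\omega+(z_\infty)_X$ on $V_X$. Whenever the lemma applies to an order $p$, we then have

$$\|\hat v_p-v_\infty\|_{L^\infty}\ge\frac{\max_X|(z_p-z_\infty)_X|-1/p}{\sqrt2N}. \tag{14}$$

**Theorem 4.3.** *There are absolute constants $c>0$ and $N_0$ such that, for every $N\ge N_0$, each of the following holds for some integer load with $\Lambda\le2^{N^3}$.*

1. *$\|\hat v_p-v_\infty\|_{L^\infty}\ge\dfrac{\log p}{4Np}$ for all sufficiently large $p$.*
2. *$\|\hat v_p-v_\infty\|_{L^\infty}\ge cN^{-3}$ for some $p\ge2^{2^{cN^2}}$.*
3. *$\|\hat v_p-v_\infty\|_{L^\infty}\ge c$ for some $p\ge2^{2^{cN^{1/3}}}$.*

*Proof.* In all three cases $T\le N^2$, so $\gamma\ge N^{-3}$ for large $N$. At most $T$ pairs $(a,\bar a)$ occur, each with denominator $O(T^2)$. Hence $\log_2\Lambda=O(T\log T+\log N)$, which is at most $N^3$.

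In a network of size $T$, a point of spread at most $\gamma$ has oscillation at most $T\gamma=10^{-3}$. It is therefore extendable, with $\zeta=0$ outside the sets $V_X$.

*(1)* Take $T=3$, $G=0$ and the links

$$[R;Z,G]^-,\qquad[R;Z,G]^+,\qquad[Z;G,G]^+,$$

all with the same $a$. They equal $A-y$, $A+y$ and $(1+Z/a)A$, where $A=(a,a)$ and $y=(R-Z,R)$. The largest length is minimal only for $y=0$, so $z_\infty=0$. Varying $(Z,R)$ in the direction $(2,1)$, we get at $z_p$

$$-Z\big(|A-y|^{p-2}+|A+y|^{p-2}\big)=4a|A|^{p-2}(1+Z/a)^{p-1}$$

for large $p$. Comparison with $z=0$ gives $|A\pm y|^p\le3|A|^p$. Hence $6|Z|\ge4a(1-|Z|/a)^{p-1}$. If $|Z|\le a\log p/(2p)$, the right-hand side is at least $p^{-1/2}$ for large $p$, which is impossible. So $|Z|>a\log p/(2p)$, and (14) proves the claim.

*(2)* Take $k=\lfloor c_1N^2\rfloor$, with $c_1$ so small that $T\le N^2$ and the drawings from Lemma 4.1(2) fit into the mesh. Continue a variable on the outer face to the lower side and normalize it to zero. For the network and the order from Lemma 3.3, the point $z_p$ has spread at most $\gamma$. Some variable deviates from its limit by at least $\gamma/400$. Since $\gamma\ge10^{-3}N^{-2}$, the claim follows from (14).

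*(3)* Take the network and the order from Lemma 3.3. Let $X,Y$ be variables sharing a link at which the spread $\gamma/200$ is attained. We connect many copies in series, so that their errors add up.

By Lemma 4.1(1), there is $S=4C_1T+2$, with an absolute integer $C_1$, such that the network fits into an $S\times S$ cell as follows. Its nodes lie in the concentric square of side $S/2$, except that $X$ and $Y$ are continued along the midlines to any two prescribed sides. Put $K=10ST$, so that $K\gamma=S/100$. Since $KS$ is a cubic polynomial in $k$, we can choose $k\ge cN^{1/3}$ with

$$3KS\le N\le6KS.$$

Divide $[KS,2KS]^2$ into $K^2$ cells. Traverse them row by row in alternating directions, starting at the lower left, and put one copy into each. Identify the variable $Y$ of each copy with the variable $X$ of the next. Continue the first $X$ straight down to the boundary. The energy is a sum of independent translation-invariant terms, so the minimizer on each copy is a translate of the original $z_p$.

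We check that this point is extendable whenever its spread is at most $\gamma$. Values in the $i$-th and $j$-th copies differ by at most $|i-j|\gamma+0.002$. For $|i-j|\le1$ this is at most $0.003$. For $|i-j|\ge2$, any two of their nodes have grid distance $\rho\ge S/4$. Then

$$|i-j|\le K(\rho/S+2)\le9K\rho/S,$$

and the values differ by at most $0.09\rho+0.002\le\rho/10$. Finally, all values have modulus at most $K^2\gamma+0.001=KS/100+0.001$, and the nonzero ones lie at distance at least $KS$ from the boundary. The prescribed values, together with zero on the boundary, are thus $\frac1{10}$-Lipschitz for the grid distance. McShane's formula $\zeta(x)=\min_y\big(z(y)+|x-y|_1/10\big)$, with $y$ ranging over the prescribed nodes, extends them.

The last variable $Y$ deviates from its limit by $K^2\gamma/200=KS/20000\ge N/120000$. By (14), the error is at least $10^{-6}$. ∎

**Corollary 4.4.** *Let $P(N)$ be the least $P\ge2$ such that $\|\hat v_p-v_\infty\|_{L^\infty}\le n^{-2}$ for all $p\ge P$ and all integer loads with $\Lambda\le2^{N^3}$. Then*

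$$P(N)=2^{2^{\Theta(n)}}.$$

*The same holds if the error is measured by $\|\nabla(\hat v_p-v_\infty)\|_{L^\infty}$.*

*Proof.* Our functions vanish on the lower side, so $\|v\|_{L^\infty}\le\|\nabla v\|_{L^\infty}$. By (8), the order $(576\,mn^32^{N^3})^{2^m}$ suffices for both norms. Theorem 4.3(2) gives the lower bound for both. ∎

## 5 Conclusion

On a fixed mesh, the $p$-harmonic descent directions converge at the sharp rate $\log p/p$, but the order that guarantees a polynomially small error is doubly exponential in the number of grid points. Normalizing the source does not remove this effect. Raising $p$ is therefore not an efficient general method for approximating the limit deformation, although a logarithmic order already gives almost the full amount of descent.

Our sources oscillate on the scale of the mesh, and we prove no lower bound for a fixed smooth source or for sources of the form $h\eta$ on the free boundary, with $\eta$ the outer normal. It remains to determine the required order in these cases. For a small accuracy independent of the mesh, our results place the double logarithm of the order between $cn^{1/6}$ and $Cn$, and this gap is also open.
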